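\documentclass{acmart}
\usepackage[shortlabels]{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}

\newcommand{\XX}{\mathtt{X}}
\newcommand{\UU}{\mathrel{\mathtt{U}}}
\newcommand{\FF}{\mathtt{F}}
\newcommand{\GG}{\mathtt{G}}
\newcommand{\Dd}{\mathtt{D}}
\newcommand{\Pp}{\mathtt{P}}
\newcommand{\ooo}{\mathtt{ooo}}
\newcommand{\loss}{\mathtt{loss}}
\newcommand{\bloss}{\mathtt{bloss}}
\newcommand{\obs}{\mathtt{obs}}
\newcommand{\cor}{\mathtt{cor}}
\newcommand{\st}{\mathtt{st}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\shift}{\mathsf{shift}}
\newcommand{\Pref}{\mathsf{Pref}}
\newcommand{\Good}{\mathsf{Good}}
\newcommand{\AFR}{\mathsf{AFR}}
\newcommand{\AFS}{\mathsf{AFS}}
\newcommand{\SFR}{\mathsf{SFR}}
\newcommand{\SFS}{\mathsf{SFS}}
\newcommand{\NFR}{\mathsf{NFR}}
\newcommand{\NFS}{\mathsf{NFS}}

\begin{document}

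\title{A Short Proof of EDMon's Adequacy for Noisy Runtime Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ferguson, Logan, and Standefer showed that their logic EDMon characterizes, for LTL properties, three notions of monitorability, eleven property classes (two of them over finite alphabets), and immunity and trustworthiness under channel noise. We derive all of these characterizations from one elementary lemma about formulas whose truth depends only on the prefix sent so far or only on the complete trace. The same lemma gives a short proof of their theorems on weakest LTL surrogates for propositional counting properties under bounded corruption. All proofs start from the semantic clauses and use no outside results.
\end{abstract}

\maketitle

\section{Introduction}

A runtime monitor must judge an infinite execution from a finite part of it. In noisy runtime verification (NRV), even that finite part may have been altered in transit. Ferguson, Logan, and Standefer \cite{FLS} introduced the logic EDMon to treat both difficulties in one language. Their main result is its \emph{NRV-adequacy}: the standard notions of monitorability, the liveness and related classes, and the notions of immunity to noise each correspond to the truth, validity, or satisfiability of explicit EDMon-formulas.

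EDMon evaluates a formula at an infinite trace that has been cut into a transmitted prefix and a remainder. The proofs in \cite{FLS} work with these cut traces, so each correspondence needs its own argument for moving the cut and reassembling the pieces.

That work can be done once. Every mutation-free formula in the adequacy theorem depends only on the prefix or only on the uncut trace. It therefore defines a set of finite words or a set of infinite words, and the epistemic and observation modals carry sets of one kind to sets of the other. Mutations enter only through claims that such a set is closed under a relation. When the formulas are read this way, each correspondence reduces to the definition of the concept concerned.

\subsection{Comparison With Prior Work}

The logic and the results reproved here are due to \cite{FLS}, which contains the only earlier proof of adequacy that we know. The concepts being characterized come from \cite{KV,PZ,BLS,PH,KHF}. In particular, the facts about immunity and trustworthiness originate with Kauffman, Havelund, and Fischmeister \cite{KHF}. Another epistemic account of monitoring is given in \cite{Bollig}.

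The closest work in method is the subset space logic of Moss and Parikh \cite{MP,DMP}, and especially Georgatos's version for treelike spaces \cite{Georgatos}. There a formula is evaluated at a point together with a neighborhood of it. A cut trace is such a pair, the neighborhood being the set of continuations of the prefix. EDMon's modals $\Dd$ and $\langle\obs^*\rangle$ are then the knowledge and effort modalities. We borrow from that literature the idea of isolating formulas that ignore the neighborhood, and the observation that effort followed by knowledge defines the interior of a set. The topological descriptions of safety and liveness \cite{AS} and of monitorability \cite{DL} also lie behind our presentation, though we need no topology. Our contribution is to apply this viewpoint to EDMon and to treat its mutations in the same way.

\subsection{Contributions}

Adequacy is stated in \cite[\S3]{FLS} as a series of theorems, and we prove every characterization in the series. We also prove the two case studies that precede it. Specifically:
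\begin{itemize}
\item Lemma~\ref{proj} is our only lemma. For our purposes it replaces the supporting results numbered 1--11, 17, 34, and 35 in \cite{FLS}.
\item Theorems~\ref{mon}, \ref{live}, \ref{classes}, and \ref{imm} make up the adequacy theorem for LTL properties. As in \cite{FLS}, the characterizations of inclusive and exclusive properties assume finitely many atoms. Corollaries~\ref{incl} and \ref{immcor} give the accompanying relations among the concepts.
\item Theorem~\ref{surr} obtains all four surrogate theorems of \cite{FLS} by finding the least and greatest values of a count on a Hamming ball. The underlying move of overwriting states is the one used there, but the constructions of falsifying points are no longer needed.
\item Theorem~\ref{two} proves the two-channel theorem for propositional formulas and every $n\geq1$. The proof written out in \cite{FLS} is a case analysis for $n=2$.
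\end{itemize}
Three passages of \cite{FLS} need care: a definition whose cases overlap, a remark about surrogates, and an aside about the completeness of mutations. We address each where it arises.

\section{Syntax and Semantics}

We recall the definitions of \cite{FLS}, prove the lemma, and apply it to surrogates.

\subsection{Preliminaries}

Fix a nonempty subset $S$ of the countable set $\At$ of atoms, and let $\Sigma=2^S$. Members of $\Sigma$, $\Sigma^*$, and $\Sigma^\omega$ are called \emph{states}, \emph{words}, and \emph{traces}. Positions are numbered from $0$, concatenation is written by juxtaposition, and $\varepsilon$ is the empty word. We write $R(X)$ for the image of a set $X$ under a relation $R$, and call $X$ \emph{closed} under $R$ if $R(X)\subseteq X$.

For a set $Z$ of words or of traces, $\Pref(Z)$ is the set of finite prefixes of members of $Z$. For $X\subseteq\Sigma^\omega$, the set of \emph{good prefixes} \cite{KV} is
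\[
\Good(X)=\{s\in\Sigma^* : s\Sigma^\omega\subseteq X\}.
\]
It is \emph{extension-closed}: if it contains $s$, it contains $st$ for every word $t$.

\subsection{Syntax}

With $p\in S$, the LTL-formulas $\phi$, mutations $\mu$, and EDMon-formulas $A$ are given by
\begin{align*}
\phi &::= p\mid\neg\phi\mid\phi\lor\phi\mid\XX\phi\mid\phi\UU\phi\\
\mu &::= \st\mid\loss\mid\bloss\mid\ooo\mid\cor\mid\mu\cup\mu\mid\mu;\mu\mid\mu^-\mid\mu^*\\
A &::= \phi\mid\neg A\mid A\lor A\mid\Dd A\mid\langle\mu\rangle A\mid\langle\obs\rangle A\mid\langle\obs^*\rangle A.
\end{align*}
The other Boolean connectives and $\FF$ and $\GG$ are defined as usual. We put $\Pp=\neg\Dd\neg$ and $[\mu]=\neg\langle\mu\rangle\neg$. The mutation $\mu^l$ is the $l$-fold composite of $\mu$, with $\mu^0$ interpreted as the identity. The counting formulas are $\FF^{\geq1}\phi=\FF\phi$ and $\FF^{\geq n+1}\phi=\FF(\phi\land\XX\FF^{\geq n}\phi)$. An LTL-formula without $\XX$ or $\UU$ is \emph{propositional}. We write $L(\phi)$ for the set of traces satisfying $\phi$ in the ordinary semantics of LTL.

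\subsection{Semantics}

A \emph{point} is a pair $a=\langle s,\sigma\rangle\in\Sigma^*\times\Sigma^\omega$. Its \emph{prefix} is $s$ and its \emph{trace} is $s\sigma$. The map $\shift$ deletes the first state of $s$, or the first state of $\sigma$ if $s=\varepsilon$.

Each atomic mutation $\mu$ has a relation $\widehat\mu$ on words. It consists of the identity together with the following pairs, for all words $u,r,v$ and states $x,y$:
\begin{gather*}
\st: (uxv,uxxv)\qquad \loss:(uxv,uv)\qquad \bloss:(urv,uv)\\
\ooo:(uxyv,uyxv)\qquad \cor:(uxv,uyv).
\end{gather*}
The corresponding relation on points is
\begin{equation}\label{lift}
\llbracket\mu\rrbracket=\{(\langle s,\sigma\rangle,\langle t,\sigma\rangle):(s,t)\in\widehat\mu,\ \sigma\in\Sigma^\omega\}.
\end{equation}
The relation $\llbracket\obs\rrbracket$ takes $\langle s,x\sigma\rangle$ to $\langle sx,\sigma\rangle$. On words and on points alike, the constructors $\cup$, $;$, ${}^-$, and ${}^*$ denote union, composition, converse, and reflexive transitive closure. Negation and disjunction are classical, and the other truth conditions are these:
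\begin{itemize}
\item $a\vDash p$ iff $p$ belongs to the first state of the trace of $a$.
\item $a\vDash\XX\phi$ iff $\shift(a)\vDash\phi$.
\item $a\vDash\phi\UU\psi$ iff there is $k\geq0$ with $\shift^k(a)\vDash\psi$ and $\shift^j(a)\vDash\phi$ for all $j<k$.
\item $a\vDash\langle\theta\rangle A$ iff $A$ is true at some $\llbracket\theta\rrbracket$-successor of $a$, where $\theta$ is a mutation, $\obs$, or $\obs^*$.
\item $a\vDash\Dd A$ iff $A$ is true at every point with the same prefix as $a$.
\end{itemize}
A formula is \emph{valid} if it is true at all points and \emph{satisfiable} if it is true at some point. This is the $S$-validity of \cite{FLS}. Taking $S=\At$ gives EDMon-validity.

\subsection{Understanding Formulas as Sets}

Say that $A$ \emph{defines} a set $X$ of words if $A$ is true at exactly the points whose prefix is in $X$. Likewise, $A$ \emph{defines} a set $X$ of traces if $A$ is true at exactly the points whose trace is in $X$. On formulas defining sets of the same kind, the Boolean connectives act as the Boolean set operations. Every word is the prefix of a point and every trace is the trace of a point. So a formula defining $X$ is valid iff $X$ is the whole of $\Sigma^*$ or $\Sigma^\omega$, and is satisfiable iff $X\neq\emptyset$.

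For a mutation $\mu$, let $\widetilde\mu=\{(s\sigma,t\sigma):(s,t)\in\widehat\mu,\ \sigma\in\Sigma^\omega\}$ be the relation it induces on traces.

\begin{lemma}\label{proj}
The following hold.
\begin{enumerate}[(a)]
\item An LTL-formula $\phi$ defines $L(\phi)$.
\item If $A$ defines a set $X$ of traces, then $\Dd A$ defines $\Good(X)$ and $\Pp A$ defines $\Pref(X)$.
\item If $A$ defines an extension-closed set $Y$ of words, then $\langle\obs^*\rangle A$ defines $Y\Sigma^\omega$ and $\Pp\langle\obs^*\rangle A$ defines $\Pref(Y)$.
\item If $A$ and $B$ define sets $X$ and $Y$ of words, then $A\to[\mu]B$ is valid iff $\widehat\mu(X)\subseteq Y$. The same holds for sets of traces, with $\widetilde\mu$ in place of $\widehat\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Wherever the cut lies, $\shift$ deletes the first state of the trace. So the truth conditions for LTL-formulas are the ordinary ones, applied to the trace.

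(b) The traces of the points with prefix $s$ make up $s\Sigma^\omega$. Thus $\Dd A$ says that this set is contained in $X$, and $\Pp A$ says that it meets $X$.

(c) The relation $\llbracket\obs^*\rrbracket$ keeps the trace and lengthens the prefix by any amount. A trace with one prefix in $Y$ has all its longer prefixes in $Y$, which gives the first claim. For the same reason $\Pref(Y\Sigma^\omega)=\Pref(Y)$, so the second claim follows from (b).

(d) For atomic $\mu$, equation~\eqref{lift} makes $\llbracket\mu\rrbracket$ a disjoint union of copies of $\widehat\mu$, one for each $\sigma$. The four constructors act within each copy, so \eqref{lift} holds for every $\mu$. Hence taking prefixes maps $\llbracket\mu\rrbracket$ onto $\widehat\mu$, and taking traces maps it onto $\widetilde\mu$. The claim follows, since $A\to[\mu]B$ is valid iff every pair in $\llbracket\mu\rrbracket$ that starts at an $A$-point ends at a $B$-point.
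\end{proof}

\subsection{Surrogates}

A formula $\phi$ is a \emph{$\mu$-sufficient surrogate} for $\psi$ if $\langle\mu\rangle\phi\to\psi$ is valid, so that receiving $\phi$ guarantees that $\psi$ was sent. The next theorem identifies the weakest LTL surrogates for counting formulas and their negations under at most $l$ corruptions.

\begin{theorem}[{\cite[Theorems 18--21]{FLS}}]\label{surr}
Let $k\geq1$ and $l\geq0$, let $\phi$ be an LTL-formula, and let $\beta$ be propositional.
\begin{enumerate}[(a)]
\item $\langle\cor^l\rangle\phi\to\FF^{\geq k}\beta$ is valid iff $\phi\to\FF^{\geq k+l}\beta$ is valid.
\item $\langle\cor^l\rangle\phi\to\neg\FF^{\geq k+l}\beta$ is valid iff $\phi\to\neg\FF^{\geq k}\beta$ is valid.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $N(w)\in\mathbb N\cup\{\infty\}$ count the positions of the trace $w$ whose states satisfy $\beta$. Unfolded, $\FF^{\geq n}\beta$ asks for $n$ such positions in increasing order, so it defines $\{w:N(w)\geq n\}$.

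The relation that $\cor^l$ induces on traces is that of differing in at most $l$ positions, since the cut can be placed after the last difference. Let $C(w)$ be the set of traces so related to $w$. Apply Lemma~\ref{proj}(d) to the contrapositive $\neg\psi\to[\cor^l]\neg\phi$. As the relation is symmetric, we get, for every LTL-formula $\psi$,
\[
\langle\cor^l\rangle\phi\to\psi\text{ is valid}\quad\text{iff}\quad C(w)\subseteq L(\psi)\text{ for all }w\in L(\phi).
\]
If $\beta$ holds at every state or at none, the formulas $\FF^{\geq n}\beta$ all define $\Sigma^\omega$ or all define $\emptyset$, and both claims follow because $w\in C(w)$. Otherwise any position can be overwritten so as to satisfy $\beta$ or to falsify it. The least and greatest values of $N$ on $C(w)$ are then $\max(N(w)-l,0)$ and $N(w)+l$, where $\infty\pm l=\infty$. So $N\geq k$ throughout $C(w)$ iff $N(w)\geq k+l$, and $N<k+l$ throughout $C(w)$ iff $N(w)<k$.
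\end{proof}

The forward implications are Theorems 18 and 19 of \cite{FLS}. Theorems 20 and 21 result from taking $\phi=\FF^{\geq k+l}\beta$ in (a) and $\phi=\neg\FF^{\geq k}\beta$ in (b).\footnote{The restriction to LTL-formulas $\phi$, also made in Theorems 18 and 19 of \cite{FLS}, is needed. The remark after Theorem 21 there, that $[(\cor^l)^-]\FF^{\geq k}\beta$ is equivalent to $\FF^{\geq k+l}\beta$, does not hold pointwise. At $\langle\varepsilon,\{p\}\emptyset^\omega\rangle$ the formula $[\cor^-]\FF p$ is true and $\FF^{\geq2}p$ is false.}

\subsection{Monitoring on Two Channels}

The second case study needs only the observation that one corruption cannot repair two positions.

\begin{theorem}[{\cite[Theorem 22]{FLS}}]\label{two}
For $n\geq1$ and propositional $\beta_0,\dots,\beta_n$, the following is valid:
\[
\Bigl(\langle\ooo\rangle\bigwedge_{i\leq n}\XX^i\beta_i\Bigr)\land
\Bigl(\langle\cor\rangle\bigwedge_{i\leq n}\XX^i\bigwedge_{j\leq n,\,j\neq i}\neg\beta_j\Bigr)
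\ \to\ \bigwedge_{i<n}\XX^i\beta_i.
\]
\end{theorem}
\begin{proof}
Suppose the first conjunct is true and the consequent false at a point with trace $w$. The witnessing swap must move a position below $n$, so it exchanges positions $i$ and $i+1$ for some $i<n$. Then $w$ satisfies $\beta_{i+1}$ at position $i$ and $\beta_i$ at position $i+1$. A witness for the second conjunct would have to change both positions, so that conjunct is false.
\end{proof}

\section{NRV-Adequacy}

Throughout this section, fix an LTL-formula $\phi$ and let $L=L(\phi)$. The sets
\[
V_\top=\Good(L),\qquad V_\bot=\Good(\Sigma^\omega\setminus L),\qquad V_?=\Sigma^*\setminus(V_\top\cup V_\bot)
\]
are disjoint and cover $\Sigma^*$. The \emph{verdict} of a word $s$, written $\mathsf{ev}^{\mathrm c}(\phi,s)$ in \cite{FLS}, is the $v$ with $s\in V_v$. By Lemma~\ref{proj}(a,b), these three sets are defined by
\[
A_\top=\Dd\phi,\qquad A_\bot=\Dd\neg\phi,\qquad A_?=\Pp\phi\land\Pp\neg\phi.
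\]

\subsection{Monitorability}

Call $\phi$ \emph{positively} (\emph{negatively}) \emph{$s$-monitorable} if some word $st$ has verdict $\top$ (respectively $\bot$), and \emph{$s$-monitorable} if it is either.\footnote{These conditions are written $\mathsf{ev}^{\mathrm s}(\phi,s)=\top$ and $\mathsf{ev}^{\mathrm s}(\phi,s)=\bot$ in \cite{FLS}. Both hold when $\phi=p$ and $s=\varepsilon$, so they must be read as two conditions and not as values of a function.} A word $s$ is \emph{ugly} if every word $st$ has verdict $?$. The formula $\phi$ is \emph{classically monitorable} if no word is ugly, and \emph{weakly monitorable} if some word is not ugly.

\begin{theorem}[{\cite[Theorems 23--27 and 29]{FLS}}]\label{mon}
Let $\langle s,\sigma\rangle$ be any point.
\begin{enumerate}[(a)]
\item $s$ has verdict $v$ iff $\langle s,\sigma\rangle\vDash A_v$.
\item $\phi$ is positively $s$-monitorable iff $\langle s,\sigma\rangle\vDash\Pp\langle\obs^*\rangle\Dd\phi$, and negatively $s$-monitorable iff $\langle s,\sigma\rangle\vDash\Pp\langle\obs^*\rangle\Dd\neg\phi$.
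\item $\phi$ is classically monitorable iff $\Pp\langle\obs^*\rangle(\Dd\phi\lor\Dd\neg\phi)$ is valid iff $\phi$ is $t$-monitorable for every word $t$.
\item $\phi$ is weakly monitorable iff $\Dd\phi\lor\Dd\neg\phi$ is satisfiable iff $\phi$ is $t$-monitorable for some word $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) says that $A_v$ defines $V_v$. By Lemma~\ref{proj}(c), the formulas in (b) define $\Pref(V_\top)$ and $\Pref(V_\bot)$, as required, and the formula in (c) defines $\Pref(V_\top\cup V_\bot)$. This last set is both the set of non-ugly words and the set of $t$ for which $\phi$ is $t$-monitorable. That proves (c). It also proves (d), since the set is nonempty iff $V_\top\cup V_\bot$ is.
\end{proof}

\noindent\textit{Example.} For $\phi=p\land\GG\FF p$, the set $V_\top$ is empty and $V_\bot$ consists of the words beginning with a state that lacks $p$. So every word beginning with a state that contains $p$ is ugly, which is \cite[Theorem 28]{FLS}.

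\subsection{Liveness Classes}

The following classes are those of \cite{PH}, as formulated in \cite{FLS}. We have $\phi\in\AFS$ (always finitely satisfiable) if every trace in $L$ has a prefix in $V_\top$, and $\phi\in\SFS$ (sometimes finitely satisfiable) if some trace in $L$ does. We have $\phi\in\NFR$ (never finitely refutable) if every word extends to a trace in $L$. Finally, $\phi$ is in $\AFR$, $\SFR$, or $\NFS$ when $\neg\phi$ is in $\AFS$, $\SFS$, or $\NFR$, respectively.

\begin{theorem}[{\cite[Theorem 30]{FLS}}]\label{live}
The six classes are characterized as follows.
\begin{enumerate}[(a)]
\item $\phi\in\AFS$ iff $\phi\to\langle\obs^*\rangle\Dd\phi$ is valid, and $\phi\in\AFR$ iff $\neg\phi\to\langle\obs^*\rangle\Dd\neg\phi$ is valid.
\item $\phi\in\SFS$ iff $\phi\land\langle\obs^*\rangle\Dd\phi$ is satisfiable, and $\phi\in\SFR$ iff $\neg\phi\land\langle\obs^*\rangle\Dd\neg\phi$ is satisfiable.
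\item $\phi\in\NFR$ iff $\Pp\phi$ is valid, and $\phi\in\NFS$ iff $\Pp\neg\phi$ is valid.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{proj}, the first conditions in (a), (b), and (c) say that $L\subseteq V_\top\Sigma^\omega$, that $L\cap V_\top\Sigma^\omega\neq\emptyset$, and that $\Pref(L)=\Sigma^*$. These are the definitions. For the other three, replace $\phi$ by $\neg\phi$.
\end{proof}

\subsection{Further Property Classes}

Five more classes come from \cite{KHF}. The formula $\phi$ is
\begin{itemize}
\item \emph{proximate} if, for some word $s$, state $x$, and trace $\sigma$, exactly one of $sx\sigma$ and $sxx\sigma$ is in $L$;
\item \emph{tolerant} if $s\sigma\in L$ implies $st\sigma\in L$, for all words $s,t$ and traces $\sigma$;
\item \emph{inclusive} if, for some finite $T\subseteq\Sigma$, $L$ is the set of traces in which every member of $T$ occurs;
\item \emph{permissive} if $\neg\phi$ is tolerant, and \emph{exclusive} if $\neg\phi$ is inclusive.
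\end{itemize}
When $S$ is finite, the \emph{state description} of $x\in\Sigma$ is $c_x=\bigwedge_{p\in x}p\land\bigwedge_{p\in S\setminus x}\neg p$. Empty conjunctions are true.\footnote{In its discussion of these classes, \cite[Theorem 31]{FLS} asserts that any product of two sets of nonempty words is contained in a single power of $\loss\cup\cor\cup\st$. This can fail for infinite sets, because $k$ steps change the length of a word by at most $k$. None of the characterizations depends on it.}

\begin{theorem}[{\cite[Theorem 32 and \S4.4]{FLS}}]\label{classes}
The five classes are characterized as follows.
\begin{enumerate}[(a)]
\item $\phi$ is proximate iff $\phi\land\langle\st\rangle\neg\phi$ or $\neg\phi\land\langle\st\rangle\phi$ is satisfiable.
\item $\phi$ is tolerant iff $\phi\to[\bloss^-]\phi$ is valid iff $\phi\to[\loss^-]\phi$ is valid.
\item For finite $S$, $\phi$ is inclusive iff $\phi\leftrightarrow\bigwedge_{x\in T}\FF c_x$ is valid for some $T\subseteq\Sigma$.
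\end{enumerate}
With $\neg\phi$ in place of $\phi$, the formulas in (b) characterize permissiveness and, for finite $S$, those in (c) characterize exclusiveness.
\end{theorem}
\begin{proof}
Apart from identity pairs, the relations that $\st$, $\bloss^-$, and $\loss^-$ induce on traces consist of the pairs $(sx\sigma,sxx\sigma)$, $(s\sigma,st\sigma)$, and $(s\sigma,sx\sigma)$, respectively.

The negations of the formulas in (a) are equivalent to $\phi\to[\st]\phi$ and $\neg\phi\to[\st]\neg\phi$. By Lemma~\ref{proj}(d), both are valid iff $L$ and its complement are closed under the first relation, that is, iff $\phi$ is not proximate. Likewise, the validities in (b) say that $L$ is closed under inserting a word and under inserting a state. These are equivalent, since a word can be inserted one state at a time. For (c), $\FF c_x$ defines the set of traces in which $x$ occurs. The last sentence follows by applying (b) and (c) to $\neg\phi$.
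\end{proof}

\begin{coro}[{\cite[\S3.3.2]{FLS}}]\label{incl}
A satisfiable tolerant formula is in $\NFR$, and an inclusive formula is tolerant and not in $\NFS$. Dually, a non-valid permissive formula is in $\NFS$, and an exclusive formula is permissive and not in $\NFR$.
\end{coro}
\begin{proof}
If $\phi$ is tolerant and $w\in L$, then $tw\in L$ for every word $t$. If $\phi$ is inclusive, then insertion destroys no occurrence of a member of $T$, and a word listing $T$ has no continuation outside $L$. For the duals, replace $\phi$ by $\neg\phi$.
\end{proof}

The argument for inclusive formulas applies unchanged, over any $S$, to finite conjunctions of formulas $\FF\beta$ with $\beta$ propositional and satisfiable.

\subsection{Immunity}

Following \cite{KHF}, $\phi$ is \emph{true-false immune} to $\mu$ if $s$ and $t$ have the same verdict whenever $(s,t)\in\widehat\mu$. A verdict $v$ is \emph{trustworthy} for $\phi$ with respect to $\mu$ if $(s,t)\in\widehat\mu$ and $t\in V_v$ imply $s\in V_v$.

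\begin{theorem}[{\cite[Theorems 36, 37, 63, 64 and Corollary 38]{FLS}}]\label{imm}
Let $\mu$ be any mutation.
\begin{enumerate}[(a)]
\item A verdict $v\in\{\top,\bot,?\}$ is trustworthy iff $A_v\to[\mu^-]A_v$ is valid.
\item $\phi$ is true-false immune iff $A_v\to[\mu]A_v$ and $A_v\to[\mu^-]A_v$ are valid for both $v\in\{\top,\bot\}$.
\item $\phi$ is true-false immune iff all three verdicts are trustworthy.
\item Replacing $\mu$ by $\mu^*$ affects neither trustworthiness nor immunity.
\end{enumerate}
\end{theorem}
\begin{proof}
View $\widehat\mu$ as a directed graph on words. By Lemma~\ref{proj}(d), $A_v\to[\mu]A_v$ is valid iff no edge leaves $V_v$, and $A_v\to[\mu^-]A_v$ is valid iff no edge enters $V_v$ from outside. The latter is trustworthiness, which gives (a). An edge changes the verdict iff it enters or leaves $V_\top$ or $V_\bot$, since two different verdicts cannot both be $?$. This gives (b). Equally, an edge changes the verdict iff it enters one of the three sets, which gives (c). Finally, some path enters $V_v$ iff some edge does, and with (c) this gives (d).
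\end{proof}

\begin{coro}[{\cite[Theorems 66 and 67]{FLS}}]\label{immcor}
If $\phi$ is tolerant (permissive), then $\top$ (respectively $\bot$) is trustworthy with respect to $\loss$. If $A_v\to[\cor]A_v$ is valid for both $v\in\{\top,\bot\}$, then exactly one of $A_\top$, $A_\bot$, and $A_?$ is valid.
\end{coro}
\begin{proof}
If $\phi$ is tolerant, then $st\Sigma^\omega\subseteq L$ implies $sxt\Sigma^\omega\subseteq L$. So $\top$ is trustworthy, and the permissive case is dual. For the second claim, suppose $s\in V_\top$. By Lemma~\ref{proj}(d), $V_\top$ is closed under $\widehat\cor$, so it contains every word as long as $s$. Hence $L=\Sigma^\omega$ and $V_\top=\Sigma^*$. In the same way $V_\bot$ is empty or is $\Sigma^*$. So exactly one of the three verdict sets is $\Sigma^*$.
\end{proof}

\section{Conclusion}

The adequacy of EDMon rests on three operations on sets ($\Good$, $\Pref$, and $Y\mapsto Y\Sigma^\omega$) and on closure under a relation. Lemma~\ref{proj} identifies the modal expression of each, and the characterizations follow by comparison with the definitions.

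The method does not cover the whole logic. A formula such as $\langle\cor\rangle p$ depends on both the trace and the position of the cut, so it defines no set of either kind. We have not revisited the general commutation laws or the partial axiomatization of \cite{FLS}, which range over such formulas.

\end{document}
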